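# Differentially private inference for Fréchet means on arbitrary Riemannian manifolds: a uniform central limit theorem and its privacy threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Chang and Hu (2026) proved a central limit theorem (CLT) for a Fréchet mean released under $\mu$-Gaussian differential privacy. It requires a Hadamard or positively curved homogeneous manifold, data in a convex ball and a nonsingular Hessian, and it holds for one distribution at a time. We remove these restrictions. For data in a ball of any radius in any complete $d$-dimensional manifold, we privately release the gradient field of the Fréchet function and prove a uniform Berry–Esseen bound for it. The resulting confidence regions are asymptotically valid uniformly over all distributions, including those with smeary or non-unique means. The associated point estimator satisfies a gradient CLT whenever the mean is unique, and the usual CLT when the Hessian is nonsingular. These results hold for budgets down to $\mu\approx n^{-1/(d+1)}$. This threshold is sharp up to logarithms: below it, every uniformly valid private region on real projective space fills almost a $1-\alpha$ fraction of the manifold, for a distribution under which a fixed budget gives a small region. On spheres the threshold is $n^{-1/2}$.

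## 1 Introduction

Directions, axes, rotations and shapes are recorded on compact manifolds, where the Fréchet mean is the usual measure of location. For dispersed data it behaves quite differently from a Euclidean average. Mass near the cut locus changes its asymptotic variance, the sample mean may converge more slowly than $n^{-1/2}$ (smeariness), and there may be several means. An analyst who sees only private summaries cannot inspect the data to rule these cases out.

Private Fréchet means were introduced by Reimherr et al. (2021). Jiang et al. (2023) brought Gaussian differential privacy (GDP) to manifolds, and Chang et al. (2026a) developed heat diffusion mechanisms. The closest work to ours is Jiang, Chang and Hu (2026), henceforth JCH. Their Theorem 4 and Corollary 1 give a private CLT and a Wald confidence region on Hadamard manifolds and on homogeneous manifolds of positive curvature. The data must lie in a known convex ball, of radius less than $\pi/(4\sqrt\kappa)$ when $\kappa>0$ bounds the curvature, and the Hessian must be nonsingular. These conditions exclude all three phenomena above.

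We assume only that the data lie in a known ball of finite radius. On a compact manifold this is no restriction. We release the gradient field of the sample Fréchet function, together with a set that contains the candidate means and on which the field is accurate. This gives a uniform CLT (Theorem 3), confidence regions valid uniformly over all distributions (Corollary 1), and a point estimator with the limit law of JCH on every complete manifold (Theorem 4). In regular cases our region is asymptotically no larger than theirs.

The budget needed for such regions depends on the geometry. Up to logarithmic factors, we prove the following.

| Manifold of dimension $d$ | Budget for uniformly valid root-$n$ regions |
|---|---|
| Any complete manifold | $\mu\gg n^{-1/(d+1)}$ is sufficient |
| Real projective space, including $SO(3)$ | $\mu\gg n^{-1/(d+1)}$ is necessary and sufficient |
| Sphere | $\mu\gg n^{-1/2}$ is necessary and sufficient |
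| Hadamard manifold | $\mu\gg n^{-1/2}$ is sufficient |

The main difficulty is that the logarithm map jumps across cut loci. We control the jumps by two inequalities (Lemma 1). For a fixed observation, they are small on average over base points. At a Fréchet mean of any distribution, they are small on average over observations.

Non-private CLTs for Fréchet means are due to Bhattacharya and Patrangenaru (2005), Eltzner and Huckemann (2019) and Hotz et al. (2024). Nakabayashi (2026) formulated the CLT in terms of the gradient, assuming a locally $C^{1,\alpha}$ Fréchet function. Theorem 4 takes that form but needs no such smoothness. Private inference for $M$-estimators has been developed under convexity and smoothness conditions by Avella-Medina et al. (2023) and Chen et al. (2026), and under local privacy on a known convex neighbourhood by Chang et al. (2026b).

We also use several ideas from elsewhere. Inverting a score test to avoid estimating a Hessian goes back to Anderson and Rubin (1949). Lemma 2 is a GDP version of the relative-error method of Ghazi et al. (2025), which builds on Hardt and Rothblum (2010). Our exponent $(d+1)/(2d)$ also occurs in private halfspace counting (Muthukrishnan and Nikolov, 2012). The lower bound uses the score attack of Cai et al. (2023).

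Section 2 fixes notation, Section 3 states the results and Section 4 describes the relative-error subroutine. Section 5 discusses limitations. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Basic Settings

Let $\mathcal M$ be a smooth, connected, complete Riemannian manifold of dimension $d\ge1$, with distance $\rho$. The data lie in a public closed ball $\mathcal X=B(o,r)$, where $0<r<\infty$. Put $\Theta=B(o,2r)$ and $\Theta^+=B(o,2r+1)$. Fix an isometric embedding of $\mathcal M$ in a Euclidean space, so that tangent vectors at different points can be subtracted. Constants $C$ depend only on these objects and on their subscripts, and may change between occurrences.

Define
$$\operatorname{Log}_px=\{v\in T_p\mathcal M:\ \exp_pv=x,\ |v|=\rho(p,x)\},$$
and let $\log_px$ be a fixed Borel selection from this set. We use the local semiconcavity of the squared distance (Villani, 2009, Chapter 10) in the following form.

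**(S)** Let $\varphi$ be a local parametrization of $\mathcal M$ defined near a closed Euclidean ball. There is a constant $K$ such that, for all $x\in\Theta$, the function $u_x(y)=K|y|^2-\rho^2(\varphi(y),x)$ is convex on that ball. For every $v\in\operatorname{Log}_{\varphi(y)}x$, the vector $2Ky+2(d\varphi_y)^\top v$ is a subgradient of $u_x$ at $y$.

### 2.2 Fréchet Mean on Riemannian Manifold

For a law $P$ on $\mathcal X$, write $Pf=\int f\,dP$ and
$$F(p)=P\rho^2(p,\cdot),\qquad G(p)=P\log_p,\qquad \Sigma(p)=P[\log_p\log_p^\top].$$
Any minimizer of $F$ is a *Fréchet mean*. All means lie in $\Theta$. Given $X_1,\dots,X_n$ with empirical law $P_n$, define $F_n,G_n,\Sigma_n$ in the same way.

By (S), $-2G(p)$ is a supergradient of $F$ at $p$. Thus $G=-\frac12\nabla F$ wherever $F$ is differentiable. Also $G(\eta)=0$ at every mean $\eta$, because a supergradient at a minimum must vanish.

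### 2.3 Differential Privacy

Datasets are neighbours if they differ in one entry. A mechanism is $\mu$-GDP if testing between its output laws on any two neighbours is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. We use these facts from Dong et al. (2022).

- A statistic of $\ell_2$-sensitivity $\Delta$ becomes $\mu$-GDP when $\mathcal N(0,\Delta^2\mu^{-2}I)$ noise is added.
- Squared budgets add under adaptive composition, and post-processing preserves privacy.
- Neighbouring output laws are a common post-processing of the two Gaussians. Their $\chi^2$-divergence is therefore at most $e^{\mu^2}-1$.

An $\epsilon$-DP mechanism is $\sqrt{\pi/2}\,\epsilon$-GDP, and hence $2\epsilon$-GDP (Liu et al., 2022).

## 3 Theoretical Results

Let $n\ge3$ and $1/n\le\mu\le1$. The budget may depend on $n$, and a budget above $1$ can be replaced by $1$. Put $L=\log n$, $N=n\mu$ and
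$$\delta_n=L^3N^{-(d+1)/(2d)},\qquad \varepsilon_n=L^2N^{-1/2}+\delta_n,\qquad e_n=\sqrt n\,\delta_n. \tag{1}$$
Then $e_n=L^3(n\mu^{d+1})^{-1/(2d)}$, which tends to zero for every fixed $\mu$.

### 3.1 DP Estimation of the Gradient Field and the Fréchet Mean

For $p\in\Theta^+$, $x\in\Theta$ and $s>0$, measure the local oscillation of the logarithm by
$$\omega_s(p,x)=\operatorname{diam}\bigcup\big\{\operatorname{Log}_qx':\ q,x'\in\Theta,\ \rho(q,p)\le s,\ \rho(x',x)\le s^2\big\},$$
with $\operatorname{diam}\emptyset=0$. This function is upper semicontinuous and at most $8r$.

**Lemma 1 (Oscillation of the Logarithm).** *For every $s>0$:*

*(a) $\int_{\Theta^+}\omega_s(p,x)\,d\mathrm{vol}(p)\le Cs$ for every $x\in\Theta$.*

*(b) $P\omega_s(p,\cdot)\le Cs$ for every law $P$ on $\mathcal X$ and every $p\in\Theta$ with $F(p)\le\min F+s^2$.*

Part (b) quantifies the fact that a mean is joined to almost every observation by a unique minimizing geodesic (cf. Le and Barden, 2014). It shows that fine-scale increments of the logarithm have small expected size near a mean. The next lemma releases such quantities accurately.

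**Lemma 2 (Release with Relative Error).** *Let $\mathcal Y$ be a finite set and $\mathcal G$ a family of functions $\mathcal Y\to[-A,A]$, with $|\mathcal Y|,|\mathcal G|\le n^A$. Let $\zeta\in[n^{-1/2},1]$ and $\mu\in(0,1]$. There is a $\mu$-GDP mechanism on $\mathcal Y^n$ that returns a finite measure $\hat P$ with the following property. For every dataset, with empirical law $R$, with probability at least $1-1/n$,*
$$|\hat Pg-Rg|\le\frac\zeta2R|g|+\frac{C_AL^3}{\zeta n\mu}\qquad\text{for all }g\in\mathcal G. \tag{2}$$

For $j\ge0$, let $\Theta_j$ be a maximal $2^{-j}$-separated subset of $\Theta$, and let $\pi_jp$ be its point nearest to $p$. Let $\mathcal Y$ be a maximal $n^{-2}$-separated subset of $\Theta$, and let $\bar p$ be its point nearest to $p$. Ties are broken by fixed orderings. Write $\bar P_n$ for the empirical law of $\bar X_1,\dots,\bar X_n$.

Set $J=\lfloor d^{-1}\log_2N\rfloor$ and $h=2^{-J}$. Define the following functions of an observation:
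$$\Delta_{0,q}=\log_q\quad(q\in\Theta_0),\qquad \Delta_{j,q}=\log_q-\log_{\pi_{j-1}q}\quad(q\in\Theta_j,\ 1\le j\le J),$$
$$g_p=\log_p-\log_{\pi_Jp}\quad(p\in\mathcal Y).$$
Put $B^2=\max_{x\in\mathcal Y}\sum_{j,q}|\Delta_{j,q}(x)|^2$.

**Algorithm 1 (DP Gradient Field and Fréchet Mean).**

*Input:* data $X_1,\dots,X_n$, budget $\mu$ and a public constant $K_0$.

1. Release each $\bar P_n\Delta_{j,q}$ with independent $\mathcal N(0,12B^2N^{-2}I)$ noise. For $q\in\Theta_J$, let $\tilde G(q)$ be the sum of the released values along the chain $q_J=q$, $q_{j-1}=\pi_{j-1}q_j$.
2. Apply Lemma 2 to the rounded data, with budget $\mu/\sqrt3$ and $\zeta=h^{(d-1)/2}$. Use the coordinates of $g_p$ and the functions $|g_p|$ and $\omega_{1/n}(p,\cdot)$, for $p\in\mathcal Y$. Call the output $\hat P_1$.
3. Apply Lemma 2 again, with budget $\mu/\sqrt3$ and $\zeta=\min(1,L/\sqrt N)$. Use $\rho^2(p,\cdot)$ and the entries of $\log_p\log_p^\top$, for $p\in\mathcal Y$. Call the output $\hat P_2$.
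4. For $p\in\Theta$, let $\Pi_p$ be the orthogonal projection onto $T_p\mathcal M$, and set
$$\hat G(p)=\Pi_p\{\tilde G(\pi_J\bar p)+\hat P_1g_{\bar p}\},\qquad \hat F(p)=\hat P_2\rho^2(\bar p,\cdot),\qquad \hat\Sigma(p)=\Pi_p\hat P_2[\log_{\bar p}\log_{\bar p}^\top]\Pi_p.$$
5. Let $\hat\Theta$ consist of the $p\in\Theta$ that satisfy
$$\hat P_1|g_{\bar p}|\le K_0hL^3,\qquad \hat P_1\omega_{1/n}(\bar p,\cdot)\le K_0\delta_n,\qquad \hat F(p)\le\min\hat F+K_0\varepsilon_n.$$
6. Let $\hat\eta_n^{\rm dp}$ minimize $|\hat G|$ over $\hat\Theta\cap\mathcal Y$. If this set is empty, take $\hat\eta_n^{\rm dp}=o$.

*Output:* $\hat\Theta$, $\hat G$, $\hat\Sigma$ and $\hat\eta_n^{\rm dp}$.

**Theorem 1 (Privacy Guarantee).** *The joint output of Algorithm 1 is $\mu$-GDP.*

**Theorem 2 (Accuracy of the Released Field).** *There is a choice of $K_0$, depending only on the objects fixed in Section 2.1, for which the following holds. For every dataset in $\mathcal X^n$, with probability at least $1-3/n$, the set $\hat\Theta$ contains all sample Fréchet means, $|G_n(\hat\eta_n^{\rm dp})|\le C\delta_n$, and every $p\in\hat\Theta$ satisfies*
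$$|\hat G(p)-G_n(p)|\le C\delta_n,\qquad \|\hat\Sigma(p)-\Sigma_n(p)\|\le C\varepsilon_n,\qquad F_n(p)\le\min F_n+C\varepsilon_n. \tag{3}$$
*If the data are i.i.d. from any law $P$ on $\mathcal X$, each Fréchet mean of $P$ belongs to $\hat\Theta$ with probability at least $1-C/n$.*

### 3.2 Consistency and asymptotic normality

From now on $K_0$ is as in Theorem 2 and the data are i.i.d. from $P$. Regard $\hat\Sigma(p)$ as an operator on $T_p\mathcal M$, and obtain $\hat\Sigma_+(p)$ by raising any eigenvalue below $\sqrt{e_n}$ to $\sqrt{e_n}$. For $\alpha\in(0,1)$, define
$$T_n(p)=\sqrt n\,\hat\Sigma_+(p)^{-1/2}\hat G(p),\qquad \mathcal C_n=\{p\in\hat\Theta:\ |T_n(p)|^2\le\chi^2_{d,1-\alpha}\}.$$

**Theorem 3 (Uniform Asymptotic Normality).** *Let $\lambda>0$. For every law $P$ on $\mathcal X$ and every Fréchet mean $\eta$ of $P$ with $\Sigma(\eta)\succeq\lambda I$ on $T_\eta\mathcal M$,*
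$$\sup_{A\subset T_\eta\mathcal M\ \mathrm{convex}}\big|\Pr\{T_n(\eta)\in A\}-\mathcal N(0,I_d)(A)\big|\le C_\lambda e_n.$$

The confidence region remains valid without the condition on $\Sigma(\eta)$.

**Corollary 1 (Uniform Confidence Region).** *Suppose $e_n\to0$. Then*
$$\liminf_{n\to\infty}\ \inf_P\ \inf_{\eta\in\operatorname{argmin}F}\Pr(\eta\in\mathcal C_n)\ge1-\alpha, \tag{4}$$
*where $P$ ranges over all laws on $\mathcal X$. If $\Sigma(\eta)\succeq\lambda I$, the coverage probability is within $C_\lambda e_n$ of $1-\alpha$. Moreover, for all large $n$, all $P$ and all $p\in\Theta$,*
$$\Pr(p\in\mathcal C_n)\le\frac{C_\alpha}{n|G(p)|^2}. \tag{5}$$

The next result concerns the point estimator at a fixed law.

**Theorem 4 (Asymptotic Normality for the DP Fréchet Mean).** *Suppose $e_n\to0$ and $P$ has a unique Fréchet mean $\eta$.*

*(a) The estimator $\hat\eta_n^{\rm dp}$ is consistent, and*
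$$\sqrt n\,G(\hat\eta_n^{\rm dp})=-\sqrt n\,G_n(\eta)+o_P(1)\rightsquigarrow\mathcal N(0,\Sigma(\eta)).$$

*(b) Suppose also that $F(\exp_\eta v)=F(\eta)+\frac12\langle v,\Lambda v\rangle+o(|v|^2)$ with $\Lambda$ positive definite. Then*
$$\sqrt n\,\log_\eta\hat\eta_n^{\rm dp}\rightsquigarrow\mathcal N(0,\Gamma),\qquad \Gamma=4\Lambda^{-1}\Sigma(\eta)\Lambda^{-1}.$$
*If $\Gamma$ is nonsingular, then uniformly over $p\in\mathcal C_n$,*
$$n\big|\Gamma^{-1/2}(\log_\eta p-\log_\eta\hat\eta_n^{\rm dp})\big|^2\le\chi^2_{d,1-\alpha}+o_P(1).$$

**Remark 1.** In normal coordinates at $\eta$, the matrix $\boldsymbol C$ of JCH equals $4\Sigma(\eta)$. Their additional variance $\sigma_{n,\eta}^2$ is $O(n^{-2})$ for fixed $\mu$. Part (b) therefore gives their limit law without homogeneity, a curvature sign or a bound on $r$. Part (a) also covers smeary means. For example, if $G(\exp_\eta v)=-c|v|^2v+o(|v|^3)$ with $c>0$, then $n^{1/6}\log_\eta\hat\eta_n^{\rm dp}\rightsquigarrow c^{-1/3}|Z|^{-2/3}Z$, where $Z\sim\mathcal N(0,\Sigma(\eta))$.

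### 3.3 The privacy threshold

A smaller budget suffices when the cut locus is a point or is absent.

**Theorem 5 (Spheres and Hadamard Manifolds).** *Suppose that $\mathcal M$ is a round sphere, or that no point of $\Theta$ lies in the cut locus of another. A modification of Algorithm 1 satisfies Theorems 1–4 and Corollary 1 with $\delta_n=L^3/N$ in (1).*

Such an improvement is impossible in general. Consider the compact rank-one symmetric spaces, with $\mathcal X=\mathcal M$ and normalized volume $\nu$. Let $b$ be the codimension of the cut locus. Thus $b=1,2,4,8$ for real, complex, quaternionic and octonionic projective spaces, and $b=d$ for spheres. Let $\mathcal P_0$ be the class of laws whose $\nu$-density lies between $1/2$ and $3/2$. Regions are assumed to have jointly measurable indicators.

**Theorem 6 (Lower Bound).** *For such a space and any $\gamma\in(0,1)$, there is $c_\gamma>0$ with the following property. Let $\mu\le1$ and $N=n\mu\ge2$. Let $\mathcal C$ be a $\mu$-GDP region that covers each Fréchet mean of each $P\in\mathcal P_0$ with probability at least $1-\alpha$. Then some $P\in\mathcal P_0$ satisfies both*
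$$\mathbb E\,\nu(\mathcal C)\ge1-\alpha-\gamma\qquad\text{and}\qquad \nu\Big\{p:\ |G(p)|\ge\frac{c_\gamma N^{-(d+b)/(2d)}}{\sqrt{\log N}}\Big\}\ge1-\gamma.$$

For comparison, expected volume $1-\alpha$ is attained by ignoring the data and returning $\mathcal M$ with probability $1-\alpha$, and the empty set otherwise.

**Corollary 2 (Privacy Threshold).** *Fix $\alpha\in(0,1)$. On every $\mathcal M$, there are $\mu_n$-GDP regions satisfying (4) and (5) if*
$$n\mu_n^{d+1}/(\log n)^{6d}\to\infty.$$
*On $\mathbb{RP}^d$ there are none, whatever the constant in (5), if*
$$n\mu_n^{d+1}(\log n)^d\to0.$$
*On $S^d$ they exist if $n\mu_n^2/(\log n)^6\to\infty$, and do not exist if $n\mu_n^2\log n\to0$.*

**Remark 2.** Requiring coverage only for laws with a unique mean does not lower the threshold. If $\eta$ is a mean of $P$, it is the unique mean of $(1-t)P+t\delta_\eta$ for $t\in(0,1)$. Letting $t\downarrow0$ at fixed $n$ recovers coverage at $P$.

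## 4 Implementation

We now describe the mechanism of Lemma 2. As in Ghazi et al. (2025), it alternates multiplicative updates with fixing the estimate on the part of the domain where it is already accurate. Each round here uses a single exponential mechanism over lists of sets. Every access to the data is then pure DP, which is what yields GDP.

Rescale so that $|g|\le1$ for all $g\in\mathcal G$. Let $\mathcal A$ consist of $\mathcal Y$ and the sets $\{\pm g\ge i/n\}$, for $g\in\mathcal G$ and $1\le i\le n$. Put
$$\zeta_0=\frac\zeta8,\qquad H=\lceil\log_{4/3}n\rceil,\qquad T=H\Big\lceil1+\frac{8(1+\log|\mathcal Y|)}{\zeta_0^2}\Big\rceil,$$
$$\epsilon_0=\frac{\mu}{\sqrt{8T}},\qquad \beta=\frac{6\log(7|\mathcal A|Tn)}{n\epsilon_0}.$$

A *list* is a finite, possibly empty, sequence of pairs in $\mathcal A\times\{-1,1\}$. Given $U\subset\mathcal Y$, a list defines a function $s$ as follows. For $y\in U$, $s(y)$ is the sign attached to the first listed set containing $y$. At all other points $s=0$.

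**Algorithm 2 (Release with Relative Error).**

*Input:* the empirical law $R$. Start with $U=\mathcal Y$, $m=1$ and $\hat P=0$.

1. Begin a phase. If $m<16\beta$, stop. Otherwise put $z=\max(\zeta_0,8\beta/m)$, and let $Q$ give mass $m/|\mathcal Y|$ to each point of $U$.
2. Begin a round. Draw a list with probability proportional to
$$(4|\mathcal A|)^{-\mathrm{length}}\exp(n\epsilon_0u/6),\qquad u=(R-Q)s-z(R+Q)|s|.$$
Put $S=\{s\ne0\}$, and release $R(S)$ with Laplace noise of scale $1/(n\epsilon_0)$.
3. If the released value exceeds $m/2$, replace $Q$ by $Qe^{zs}$ and return to step 2.
4. Otherwise set $\hat P=Q$ on $U\setminus S$, replace $(U,m)$ by $(S,3m/4)$ and return to step 1.

Stop in any case after $T$ completed rounds. *Output:* $\hat P$.

## 5 Concluding remarks

At a fixed budget, private inference for the Fréchet mean of bounded data needs no condition on curvature or concentration, and confidence regions need neither a Hessian nor a unique mean. When the budget shrinks, the cut locus matters, and real projective space is the hardest manifold of its dimension up to logarithmic factors.

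Those factors remain open. So does the exact exponent on the other projective spaces, where our bounds place the threshold between $n^{-b/(d+b)}$ and $n^{-1/(d+1)}$. The threshold concerns regions satisfying (4) and (5), and is not a lower bound for point estimation at a fixed regular law. Finally, we make no claim of computational efficiency and report no experiments. When its assumptions are known to hold, the JCH mechanism is simpler and its lower-order noise is smaller than our bound.

## Appendix: Proofs

We repeatedly use the following consequences of (1) and $N\le n$. They also hold when $\delta_n=L^3/N$.
$$L^3/n\le L^3/N\le\delta_n\le\varepsilon_n,\qquad \sqrt{L/n}\le\varepsilon_n,\qquad \sqrt L\,\varepsilon_n\le2e_n. \tag{6}$$

### A.1 Proof of Lemma 1

Since $\omega_s\le8r$, it suffices to treat small $s$. Cover $\Theta^+$ by finitely many sets $\varphi(\{|y|<1\})$, with each $\varphi$ defined near $\{|y|\le3\}$, and take $u_x$ from (S). For $p=\varphi(y)$ with $|y|<1$, we have $B(p,s)\subset\varphi(B(y,t))$, where $t=C_1s\le1/8$ for a fixed $C_1$. For $|y|\le2$ define
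$$D_x(y)=\operatorname*{avg}_{B(y,4t)}u_x-u_x(y)\ge0.$$

Let $\ell$ be an affine function supporting $u_x$ at $y$. Then $u_x-\ell$ is convex and nonnegative, with average $D_x(y)$ on $B(y,4t)$. Its value at $y'\in B(y,2t)$ is at most its average on $B(y',2t)$, and so at most $2^dD_x(y)$.

If $\rho(x',x)\le s^2$, then $|u_{x'}-u_x|\le Cs^2$. Hence $|u_{x'}-\ell|\le2^dD_x(y)+Cs^2$ on $B(y,2t)$. Every subgradient of $u_{x'}$ on $B(y,t)$ is therefore within $2\{2^dD_x(y)+Cs^2\}/t$ of $\nabla\ell$. By (S), a logarithm is a fixed smooth function of its base point and the corresponding subgradient, and both range over bounded sets. Thus
$$\omega_s(p,x)\le C\{s+D_x(y)/s\}. \tag{7}$$

For (a), take a smooth $\chi\ge0$ that equals $1$ on $\{|y|\le1\}$ and is supported in $\{|y|\le2\}$. By Fubini's theorem and Taylor's formula,
$$\int\chi D_x\,dy=\int u_x(y)\Big(\operatorname*{avg}_{B(y,4t)}\chi-\chi(y)\Big)dy\le Ct^2.$$
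Integrate (7) and sum over the charts.

For (b), note that
$$\int D_x(y)\,dP(x)\le16Kt^2+F(p)-\operatorname*{avg}_{B(y,4t)}F\circ\varphi\le16Kt^2+s^2,$$
and integrate (7) against $P$. ∎

### A.2 Proof of Lemma 2

*Privacy.* We always have $z\le1/2$. Given earlier outputs, the score $u$ is bounded and has sensitivity at most $3/n$. There are $(2|\mathcal A|)^l$ lists of length $l$, so the factors $(4|\mathcal A|)^{-\mathrm{length}}$ sum to $2$. The draw is therefore a well-defined $\epsilon_0$-DP exponential mechanism. The Laplace release is also $\epsilon_0$-DP. At most $2T$ such steps compose to $2\epsilon_0\sqrt{2T}=\mu$.

*Three likely events.* With probability at least $1-1/n$, every round satisfies:

1. $u\ge-\beta$;
2. no one-term extension of the list increases $u$ by more than $\beta$;
3. the Laplace noise has magnitude at most $\beta$.

To see this, condition on the past and put $\vartheta=e^{-n\epsilon_0\beta/6}$. The empty list has weight $1$, so event 1 fails with probability at most $2\vartheta$. Map each list violating event 2 to an improving extension. This map is injective and multiplies the weight by at least $1/(4|\mathcal A|\vartheta)$. Hence event 2 fails with probability at most $4|\mathcal A|\vartheta$. Event 3 fails with probability at most $\vartheta$. The total over $T$ rounds is at most $7|\mathcal A|T\vartheta=1/n$. Assume from now on that all three events hold in every round.

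*Termination.* The inequality $R(U)\le m$ is preserved, since a phase ends with $R(S)\le m/2+\beta\le3m/4$. As $\beta\ge1/n$, at most $H$ phases contain a round. Within a phase consider
$$\Psi=\sum_{y\in U}\Big\{R(y)\log\frac{R(y)}{Q(y)}-R(y)+Q(y)\Big\}\ge0.$$
Initially $\Psi\le m(1+\log|\mathcal Y|)$. At an update, $R(S)\ge m/2-\beta\ge m/4$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the update decreases $\Psi$ by at least
$$z(R-Q)s-z^2Q(S)=zu+z^2R(S)\ge-z\beta+z^2m/4\ge z^2m/8.$$
A phase thus has at most $8(1+\log|\mathcal Y|)/\zeta_0^2$ updates, and $T$ rounds suffice to reach $m<16\beta$.

*Accuracy.* At the end of a phase, take $E\in\mathcal A$ and put $E'=E\cap(U\setminus S)$. Applying event 2 to the extensions by $(E,\pm1)$ gives
$$|R(E')-Q(E')|\le z\{R(E')+Q(E')\}+\beta.$$
Since $z\le1/2$ and $R(E')\le m$, it follows that
$$|R(E')-Q(E')|\le4zR(E')+2\beta\le\tfrac\zeta2R(E')+34\beta.$$
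The sets $U\setminus S$ from different phases are disjoint, and the final $U$ has $R$-mass less than $16\beta$. Therefore
$$|\hat P(E)-R(E)|\le\tfrac\zeta2R(E)+(34H+16)\beta.$$
Here $H\le CL$ and $\beta\le C_AL^2/(\zeta n\mu)$.

Finally, $g$ is within $1/n$ of $n^{-1}\sum_i(\mathbf 1\{g\ge i/n\}-\mathbf 1\{-g\ge i/n\})$, and the same sum with a plus sign is at most $|g|$. Sum the bounds for these sets, and use $E=\mathcal Y$ to control the rounding error. This proves (2). ∎

### A.3 Proofs of Theorems 1 and 2

The statistic in step 1 has sensitivity at most $2B/n$, so its release is $(\mu/\sqrt3)$-GDP. Steps 2 and 3 have the same budget, and the remaining steps are post-processing. This proves Theorem 1.

For Theorem 2, note that $1/n\le N^{-1/d}\le h\le\min(1,2N^{-1/d})$. In particular, $\delta_n\asymp L^3h^{(d+1)/2}\le L^3h$.

*Errors of the three releases.* Let $j\ge1$. The open balls of radius $2^{-j-1}$ about the points $q\in\Theta_j$ are disjoint, lie in $\Theta^+$ and have volume at least $2^{-jd}/C$. For $p$ in the ball about $q$, we have $|\Delta_{j,q}(x)|\le\omega_{3\cdot2^{-j}}(p,x)$. Lemma 1(a) gives
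$$\sum_q|\Delta_{j,q}(x)|^2\le C\sum_q|\Delta_{j,q}(x)|\le C2^{j(d-1)}.$$
Thus $B^2\le CLh^{1-d}$. The increments telescope, so each coordinate of $\tilde G(q)-\bar P_n\log_q$ is centred Gaussian with variance at most $CL^2h^{1-d}N^{-2}\le CL^2h^{d+1}$. With probability at least $1-1/n$,
$$\max_{q\in\Theta_J}|\tilde G(q)-\bar P_n\log_q|\le C\delta_n. \tag{8}$$
In step 2 the additive term in (2) is at most $CL^3h^{-(d-1)/2}/N\le C\delta_n$. In step 3 the whole error is at most $C\varepsilon_n$. Work on the event, of probability at least $1-3/n$, on which (8) and both instances of (2) hold.

On this event $\sup_\Theta|\hat F-F_n|\le C\varepsilon_n$, and each nonnegative function $w$ used in step 2 satisfies
$$\tfrac12\bar P_nw-C\delta_n\le\hat P_1w\le\tfrac32\bar P_nw+C\delta_n. \tag{9}$$

*Means belong to $\hat\Theta$.* By the definition of $\omega$,
$$|g_{\bar p}(\bar x)|\le\omega_{2h}(p,x),\qquad \omega_{1/n}(\bar p,\bar x)\le\omega_{2/n}(p,x).$$
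Given a constant $C'$, (6) and (9) allow us to choose $K_0$ so that $p\in\hat\Theta$ whenever
$$P_n\omega_{2h}(p,\cdot)\le C'hL,\qquad P_n\omega_{2/n}(p,\cdot)\le C'L/n,\qquad F_n(p)\le\min F_n+C'\sqrt{L/n}. \tag{10}$$
For a suitable $C'$, every sample mean satisfies (10), by Lemma 1(b) applied to $P_n$.

For a population mean, apply Lemma 1(b) to $P$. Bernstein's inequality gives $P_nw\le2Pw+CL/n$ with probability at least $1-1/n$, for each $w$ with values in $[0,8r]$. This yields the first two conditions. Hoeffding's inequality on $\mathcal Y$ gives
$$\sup_\Theta|F_n-F|\le C\sqrt{L/n} \tag{11}$$
with probability at least $1-1/n$, which yields the third. This fixes $C'$ and $K_0$.

*Accuracy on $\hat\Theta$.* For $p\in\hat\Theta$, (9) gives $\bar P_n|g_{\bar p}|\le ChL^3$ and $\bar P_n\omega_{1/n}(\bar p,\cdot)\le C\delta_n$. By (2) and (8),
$$|\tilde G(\pi_J\bar p)+\hat P_1g_{\bar p}-\bar P_n\log_{\bar p}|\le C\{\delta_n+h^{(d-1)/2}hL^3\}\le C\delta_n. \tag{12}$$
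Also
$$\frac1n\sum_i|\log_pX_i-\log_{\bar p}\bar X_i|\le\bar P_n\omega_{1/n}(\bar p,\cdot)\le C\delta_n. \tag{13}$$
Since $G_n(p)\in T_p\mathcal M$, these prove the first bound in (3). The second follows from (13) and step 3. The third follows from the definition of $\hat\Theta$.

If $p\in\hat\Theta$, then $\bar p\in\hat\Theta$. Using (13) at both points gives
$$|G_n(p)-G_n(\bar p)|\le C\delta_n. \tag{14}$$
Take $p$ to be a sample mean, so that $G_n(p)=0$. Then $|\hat G(\hat\eta_n^{\rm dp})|\le|\hat G(\bar p)|\le C\delta_n$, and (3) gives $|G_n(\hat\eta_n^{\rm dp})|\le C\delta_n$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

Write $\Sigma=\Sigma(\eta)$. The vectors $\log_\eta X_i$ are bounded and centred, with covariance $\Sigma$. By Theorem 2 and Hoeffding's inequality, with probability at least $1-C/n$ we have $\eta\in\hat\Theta$ and
$$\sqrt n\,|\hat G(\eta)-G_n(\eta)|\le Ce_n,\qquad \|\hat\Sigma(\eta)-\Sigma\|\le C\varepsilon_n,\qquad \sqrt n\,|G_n(\eta)|\le C\sqrt L. \tag{15}$$

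Suppose $\Sigma\succeq\lambda I$. We may assume that $e_n$ is small in terms of $\lambda$, as Theorem 3 is otherwise trivial. On the event (15) we then have $\hat\Sigma_+(\eta)=\hat\Sigma(\eta)$, and by (6),
$$|T_n(\eta)-\sqrt n\,\Sigma^{-1/2}G_n(\eta)|\le C_\lambda(e_n+\sqrt L\,\varepsilon_n)\le C_\lambda e_n.$$
For i.i.d. centred vectors $\xi_i$ with identity covariance, the normal approximation error over convex sets is at most $C_d\mathbb E|\xi_1|^3/\sqrt n$. The $t$-neighbourhood of the boundary of a convex set has standard Gaussian measure at most $C_dt$. See Bentkus (2003) for both facts. As $n^{-1/2}\le e_n$, they prove Theorem 3 and the two-sided coverage bound.

For (4), consider any sequence of laws and means. On the event (15), $\hat\Sigma_+(\eta)$ dominates both $\Sigma-Ce_nI$ and $e_n^{1/2}I$. Average these with weights $1-t$ and $t$, where $t=e_n^{1/4}$. For large $n$ this gives $\hat\Sigma_+(\eta)\succeq(1-t)(\Sigma+e_nI)$. Hence
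$$|T_n(\eta)|\le(1-t)^{-1/2}|W_n|+Ce_n^{3/4},\qquad W_n=\sqrt n\,(\Sigma+e_nI)^{-1/2}G_n(\eta).$$
The vectors $(\Sigma+e_nI)^{-1/2}\log_\eta X_i$ are centred, have covariance at most $I$ and have norm at most $Cn^{1/4}$. Express them in an orthonormal basis of $T_\eta\mathcal M$. By Lindeberg's theorem, every subsequence of $W_n$ has a further subsequence converging to some $\mathcal N(0,V)$ with $V\preceq I_d$. The squared norm of this limit is stochastically at most $\chi_d^2$, which proves (4).

For (5), let $e_n\le1$. On the event of Theorem 2, $p\in\mathcal C_n$ implies $\|\hat\Sigma_+(p)\|\le C$, and so $|G_n(p)|\le C_\alpha n^{-1/2}$. If $|G(p)|\ge2C_\alpha n^{-1/2}$, Chebyshev's inequality gives $\Pr(p\in\mathcal C_n)\le C/(n|G(p)|^2)+3/n$. The last term is absorbed because $G$ is bounded. For smaller $|G(p)|$, (5) holds after enlarging the constant. ∎

### A.5 Proof of Theorem 4

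Since $e_n\to0$, (6) gives $N\ge\sqrt n$ eventually, so $\varepsilon_n=o(n^{-1/5})$. Put
$$s_n=n^{-1/10},\qquad E_n=\{p\in\Theta:F(p)\le F(\eta)+s_n^2\},\qquad t_n=\max\Big\{s_n,\sup_{p\in E_n}\rho(p,\eta)\Big\}.$$
Uniqueness and compactness give $t_n\to0$. By (3) and (11), $\hat\Theta\subset E_n$ with probability tending to one. This proves consistency.

We claim that
$$\max_{p\in E_n\cap\mathcal Y}\sqrt n\,|G_n(p)-G(p)-G_n(\eta)|=o_P(1). \tag{16}$$
Let $j_0=\lfloor\log_2(1/t_n)\rfloor$ and $j_1=\lfloor\log_2(1/s_n)\rfloor$. Join $\eta$ to $p\in E_n\cap\mathcal Y$ by the chain
$$\eta,\ \pi_{j_0}p,\ \pi_{j_0+1}p,\ \dots,\ \pi_{j_1}p,\ p.$$
Both ends of the link entering $\pi_jp$ are within $2^{1-j}$ of $p$, and $2^{1-j}\ge s_n$. By Lemma 1(b), the corresponding difference of logarithms has second moment at most $C2^{-j}$. There are at most $C2^{2jd}$ such links. The final links have second moments at most $Cs_n$, and there are at most $Cn^{2d}$ of them.

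For $M$ uniformly bounded functions with second moments at most $\sigma^2$,
$$\mathbb E\max_f\sqrt n\,|(P_n-P)f|\le C\big\{\sigma\sqrt{\log(1+M)}+n^{-1/2}\log(1+M)\big\}$$
(van der Vaart, 1998, Lemma 19.33). The left side of (16) therefore has expectation at most
$$C\sum_{j=j_0}^{j_1}\big(\sqrt{j2^{-j}}+jn^{-1/2}\big)+C\big(\sqrt{Ls_n}+Ln^{-1/2}\big)\to0.$$
Apply (16) at $\hat\eta_n^{\rm dp}$, where $G_n=o_P(n^{-1/2})$ by Theorem 2. This proves (a).

For (b), put $f=F\circ\exp_\eta$ and $\xi(v)=-2((d\exp_\eta)_v)^\top G(\exp_\eta v)$. By (S),
$$f(v+u)\le f(v)+\langle\xi(v),u\rangle+K|u|^2$$
for small $u,v$. Insert the expansion of $f$, and take $u$ of length $t|v|$ in the direction of $\Lambda v-\xi(v)$, with $t\in(0,1)$ fixed. This gives $|\xi(v)-\Lambda v|\le Ct|v|+o(|v|)/t$. Letting $v\to0$ and then $t\to0$ yields
$$G(\exp_\eta v)=-\tfrac12\Lambda v+o(|v|). \tag{17}$$
By (a), $\hat v=\log_\eta\hat\eta_n^{\rm dp}$ is $O_P(n^{-1/2})$ and equals $2\Lambda^{-1}G_n(\eta)+o_P(n^{-1/2})$. This proves the CLT.

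Now write $v=\log_\eta p$. By (3), (14), (16) and (17), uniformly over $p\in\hat\Theta$,
$$\hat G(p)=-\tfrac12\Lambda(v-\hat v)+o_P(|v|+n^{-1/2}).$$
Moreover, with probability tending to one, all $p\in\hat\Theta$ satisfy $\|\hat\Sigma(p)-\Sigma_n(\eta)\|\le C\varepsilon_n+CP_n\omega_{t_n}(\eta,\cdot)$. The right side is $o_P(1)$ by Lemma 1(b). On $\mathcal C_n$ these estimates first give $v=O_P(n^{-1/2})$, and then
$$|T_n(p)|^2=n|\Gamma^{-1/2}(v-\hat v)|^2+o_P(1),$$
both uniformly. ∎

### A.6 Proof of Theorem 5

For the sphere, enlarge $r$ so that $\mathcal X=\Theta=\mathcal M$, and rescale to unit radius.

*A factorization.* Suppose a real function $f(p,x)$ has the following property at a scale $s\le1$. For each $x$, the function $f(\cdot,x)$ is supported in a ball of radius $Cs$ within a fixed compact set, and its derivatives of order $l\le d+1$ are at most $Cs^{-l}$. We claim that $f(p,x)=\langle a(p),a'(x)\rangle$ for vectors in $\ell_2$ of norm at most $C$.

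Take a smooth partition of unity subordinate to coordinate cubes of side comparable to $s$, with bounded overlap and $l$th derivatives $O(s^{-l})$. Expand each localized function in a real Fourier series on its cube. This gives
$$f(p,x)=\sum_{i,k}c_{i,k}(x)\phi_{i,k}(p),\qquad |\phi_{i,k}|\le1,\qquad |c_{i,k}(x)|\le C(1+|k|)^{-d-1},$$
where $i$ indexes cubes, $k$ indexes frequencies, and $\phi_{i,k}$ vanishes off cube $i$. Only boundedly many cubes contribute for a given $x$ or a given $p$. The claim follows with $a=((1+|k|)^{-(d+1)/2}\phi_{i,k})$ and $a'=((1+|k|)^{(d+1)/2}c_{i,k})$.

*Application to the logarithm.* If there are no cut points, $\log_px$ is smooth near $\Theta\times\Theta$. After a cutoff in $p$, its coordinates have the above property with $s=1$. Put $\ell(p,x)=\log_px$ in this case.

On the sphere, write $t=\rho(p,-x)$. For $0<t<\pi$ we have $\log_px=-(\pi-t)t^{-1}\log_p(-x)$. Let $\ell$ be $\log_px$ times a smooth cutoff with values in $[0,1]$, which is $0$ for $t\le1/(2n)$ and $1$ for $t\ge1/n$. Then
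$$|\ell(p,x)-\log_px|\le\pi\mathbf 1\{t\le1/n\}\le\omega_{1/n}(p,x).$$
A smooth dyadic partition in $t$ splits each coordinate of $\ell$ into $O(L)$ functions with the above property.

In both cases, concatenating the factorizations gives $\ell(p,x)=A(p)a'(x)$, with $A(p)$ linear and $\|A(p)\|+|a'(x)|\le C\sqrt L$.

*The modified algorithm.* Replace step 1 by a Gaussian release of $\bar P_na'$ with budget $\mu/\sqrt3$, in the finite-dimensional span of $a'(\mathcal Y)$. Applying $A(p)$ estimates $\bar P_n\ell(p,\cdot)$ within $CL^{3/2}/N$ for all $p\in\mathcal Y$, with probability at least $1-1/n$. Use this estimate at $\bar p$ inside the projection that defines $\hat G(p)$. Run step 2 with $\zeta=1$ on the functions $\omega_{1/n}(p,\cdot)$ only, and omit the first condition in step 5.

Then (9), (13) and the analogue of (12) hold with $\delta_n=L^3/N$. The remaining arguments of A.3–A.5 use only these bounds, step 3 and (6). ∎

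### A.7 Proofs of Theorem 6 and Corollary 2

Rescale $\mathcal M$ to diameter $\pi/2$. In this section constants may depend on $\gamma$.

**Step 1: eigenvalues of the squared distance.** We use the standard harmonic analysis of these spaces (Helgason, 1965; Gangolli, 1967). Under $\nu$, the variable $y=\sin^2\rho(p,\cdot)$ has the $\mathrm{Beta}(d/2,b/2)$ law. For $m\ge0$, the $m$th eigenspace of $-\Delta_{\mathcal M}$ has eigenvalue $4m(m-1+(d+b)/2)$ and dimension at most $C(1+m)^{d-1}$. Its normalized zonal function is
$$Z_m(y)=\frac{\Gamma(d/2)}{\Gamma(m+d/2)}\,y^{1-d/2}(1-y)^{1-b/2}\frac{d^m}{dy^m}\big[y^{m+d/2-1}(1-y)^{m+b/2-1}\big].$$
By homogeneity, any $f_m$ in this eigenspace satisfies
$$\|f_m\|_\infty+(1+m)^{-1}\|\nabla f_m\|_\infty\le C(1+m)^{(d-1)/2}\|f_m\|_2. \tag{18}$$
The operator $\mathcal Kg(p)=\int\rho^2(p,x)g(x)\,d\nu(x)$ acts on this eigenspace as multiplication by $\tau_m=\mathbb E[\rho^2Z_m(y)]$.

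We have the uniformly convergent expansion
$$\rho^2=\arcsin^2\sqrt y=\sum_{j\ge1}a_jy^j,\qquad a_j=\frac{4^j}{2j^2\binom{2j}j}\asymp j^{-3/2}.$$
Integrating by parts $m$ times shows that $\mathbb E[y^jZ_m]=0$ for $j<m$. For $j\ge m$ it gives
$$(-1)^m\mathbb E[y^jZ_m]=c_{d,b}\,\frac{\Gamma(m+b/2)}{\Gamma(m+d/2)}\,\frac{\Gamma(j+d/2)}{\Gamma(j+(d+b)/2)}\prod_{i=0}^{m-1}\frac{j-i}{j+i+(d+b)/2},$$
where $c_{d,b}>0$. All contributions to $\tau_m$ therefore have the same sign. For $m\ge1$ and $j\ge2m^2$, the product is at least $(1+(2m+d)/m^2)^{-m}\ge e^{-2-d}$. Hence
$$|\tau_m|\ge C^{-1}m^{(b-d)/2}\sum_{j\ge2m^2}j^{-(3+b)/2}.$$
Since also $\tau_0>0$, we obtain
$$|\tau_m|\ge C^{-1}(1+m)^{-\sigma}\quad\text{for all }m\ge0,\qquad \sigma=1+(d+b)/2. \tag{19}$$

For $k\ge2$ and smooth $f$, put $\|f\|_*=\|(1-k^{-2}\Delta_{\mathcal M})^{2d}f\|_2$. Then $\|f\|_*^2\asymp\sum_m(1+m/k)^{8d}\|f_m\|_2^2$. By (18), (19) and the Cauchy–Schwarz inequality,
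$$\|\mathcal K^{-1}f\|_2\le Ck^\sigma\|f\|_*,\qquad \|\mathcal K^{-1}f\|_\infty+k^{-1}\|\nabla\mathcal K^{-1}f\|_\infty\le Ck^{\sigma+d/2}\|f\|_*. \tag{20}$$
For the second bound we used $\sum_m(1+m/k)^{2\sigma+1-7d}\le Ck$, which holds because the exponent is at most $-2$.

**Step 2: a family of laws.** Normal coordinates $z$ at a point cover $\mathcal M$ up to a null set. Fix a closed coordinate ball of radius less than $\pi/2$. Consider the grid cubes $k^{-1}(j+[0,1]^d)$, $j\in\mathbb Z^d$, that it contains. There are at most $Ck^d$ of them.

Let $\chi$ be smooth, with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on a concentric cube. Call the corresponding part of each grid cube its *core*. Choose the ball and $\chi$ so that the cores have total $\nu$-measure at least $1-\gamma/2$ for all large $k$.

For phases $\theta_j\in\mathbb R/2\pi\mathbb Z$, define
$$f_\theta=\sum_j\chi(kz-j)\cos(2\pi kz_1+\theta_j),\qquad g_\theta=tk^{-\sigma}\mathcal K^{-1}f_\theta,\qquad t=\frac{c_1}{\sqrt{\log k}},$$
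where $c_1$ is a small constant. The cubes have disjoint interiors. So any linear combination of the functions $\chi(kz-j)\cos(2\pi kz_1)$ and $\chi(kz-j)\sin(2\pi kz_1)$, with coefficient vector $u$, has $\|\cdot\|_*\le Ck^{-d/2}|u|$. By (20),
$$\Big\|\sum_ju_j\partial_{\theta_j}g_\theta\Big\|_2\le Ctk^{-d/2}|u|,\qquad \|\nabla g_\theta\|_\infty\le Ck^{1+d/2}. \tag{21}$$
By the supremum bound in (20) and duality in $\ell_2$, we can also write
$$g_\theta(x)=\sum_j\{A_j(x)\cos\theta_j+B_j(x)\sin\theta_j\},\qquad \sum_j\{A_j(x)^2+B_j(x)^2\}\le Ct^2.$$

Let the phases be independent and uniform, and put $\Omega=\{\theta:\|g_\theta\|_\infty\le1/16\}$. By (21), the supremum can be checked within $1/32$ on a fixed net of $k^C$ points. Hoeffding's inequality gives $\Pr(\Omega)\ge1/2$ if $c_1$ is small. Changing one phase changes $g_\theta$ by at most $Ct$ in supremum norm, which is at most $1/16$ for small $c_1$.

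Let $w$ be a smooth $1$-Lipschitz function with $|w|\le1/4$ and $w(v)=v$ for $|v|\le1/8$. Define $P_\theta\in\mathcal P_0$ by the density
$$1+w(g_\theta)-\int w(g_\theta)\,d\nu.$$
If $\theta$ differs from an element of $\Omega$ in at most one phase, the Fréchet function of $P_\theta$ is
$$F_\theta=\text{constant}+tk^{-\sigma}f_\theta. \tag{22}$$
For every $\theta$, let $S_j$ be the derivative of the log-density with respect to $\theta_j$. Then $P_\theta S_j=0$. Since the density is at least $1/2$, (21) gives
$$P_\theta\Big(\sum_ju_jS_j\Big)^2\le Ck^{-d}|u|^2. \tag{23}$$

**Step 3: the effect of privacy.** Choose one point $p_j$ in each core, and put $\psi_j(\theta)=\Pr_\theta(p_j\in\mathcal C)$. We claim that, for every $\theta$,
$$\sum_j|\partial_{\theta_j}\psi_j(\theta)|\le Cn\mu. \tag{24}$$
Fix $\theta$ and let $s_j$ be the sign of $\partial_{\theta_j}\psi_j(\theta)$. Put
$$\Xi(\mathcal C,x)=\sum_js_j\mathbf 1\{p_j\in\mathcal C\}S_j(x).$$
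Differentiating the product density shows that the left side of (24) equals $\sum_{i=1}^n\mathbb E_\theta\Xi(\mathcal C,X_i)$.

Let $\mathcal C^{(i)}$ be the output when $X_i$ is replaced by an independent copy. It is independent of $X_i$. Thus $\Xi(\mathcal C^{(i)},X_i)$ has mean zero and, by (23), second moment at most $C$. Given the two datasets, the laws of $\mathcal C$ and $\mathcal C^{(i)}$ have $\chi^2$-divergence at most $e^{\mu^2}-1\le2\mu^2$. The conditional Cauchy–Schwarz inequality and Jensen's inequality give $|\mathbb E_\theta\Xi(\mathcal C,X_i)|\le C\mu$. This proves (24).

**Step 4: the volume of the region.** Let $\theta\in\Omega$. Changing only $\theta_j$, we can make $f_\theta(p_j)=-1$. As $|f_\theta|\le1$, (22) then makes $p_j$ a Fréchet mean, so its coverage is at least $1-\alpha$. At the original $\theta$, therefore,
$$(1-\alpha-\psi_j(\theta))_+\le\int_0^{2\pi}|\partial_{\theta_j}\psi_j|\,d\theta_j.$$
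Sum over $j$, average over $\theta$ and apply (24):
$$\mathbb E\Big[\mathbf 1_\Omega\sum_j(1-\alpha-\psi_j(\theta))_+\Big]\le CN.$$
This holds for every choice of the $p_j$. Average each $p_j$ over its core, whose measure is at most $Ck^{-d}$. Since $\Pr(\Omega)\ge1/2$, some $\theta\in\Omega$ satisfies
$$\mathbb E_\theta\,\nu(\mathcal C)\ge(1-\alpha)(1-\gamma/2)-CNk^{-d}.$$
Take $k=\lceil K_1N^{1/d}\rceil$, with $K_1$ large in terms of $\gamma$. The right side is then at least $1-\alpha-\gamma$.

On the $j$th core, (22) gives
$$|G|=\tfrac12|\nabla F_\theta|\ge C^{-1}tk^{1-\sigma}|\sin(2\pi kz_1+\theta_j)|.$$
The part of the cores where the sine has magnitude below $v$ has measure at most $Cv$. Choose $v$ so that this is at most $\gamma/2$. Since $tk^{1-\sigma}\asymp N^{-(d+b)/(2d)}(\log N)^{-1/2}$, Theorem 6 follows. ∎

*Proof of Corollary 2.* The existence statements follow from Theorem 1, Corollary 1 and Theorem 5. For nonexistence, we may replace $\mu_n$ by $\max(\mu_n,2/n)$, which preserves privacy and the stated conditions. Those conditions, with $b=1$ and $b=d$ respectively, imply
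$$\sqrt n\,N^{-(d+b)/(2d)}(\log N)^{-1/2}\to\infty.$$
Suppose (4) and (5) hold. Choose $\alpha'\in(\alpha,1)$ and $0<\gamma<(1-\alpha')/2$. For large $n$, Theorem 6 applies at level $\alpha'$ and gives a law with $\mathbb E\,\nu(\mathcal C_n)\ge1-\alpha'-\gamma$. For the same law, integrating (5) gives $\mathbb E\,\nu(\mathcal C_n)\le\gamma+o(1)$, a contradiction. ∎

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20.

Avella-Medina, M., Bradshaw, C. and Loh, P.-L. (2023). Differentially private inference via noisy optimization. *Ann. Statist.* 51.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113.

Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.* 33.

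Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. Preprint.

Chang, X., Jiang, Y., Mostajeran, C. and Hu, Q. (2026a). Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms. arXiv:2604.20761.

Chang, X., Jiang, Y. and Hu, Q. (2026b). Locally private inference for Riemannian stochastic optimization. arXiv:2609.22642.

Chen, Y.-W., Cho, Y. H. and Awan, J. (2026). Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389.

Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B* 84.

Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* 47.

Gangolli, R. (1967). Positive definite kernels on homogeneous spaces and certain stochastic processes related to Lévy's Brownian motion of several parameters. *Ann. Inst. H. Poincaré B* 3.

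Ghazi, B., Guzmán, C., Kamath, P., Knop, A., Kumar, R., Manurangsi, P. and Sachdeva, S. (2025). PREM: privately answering statistical queries with relative error. *COLT*.

Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Helgason, S. (1965). The Radon transform on Euclidean spaces, compact two-point homogeneous spaces and Grassmann manifolds. *Acta Math.* 113.

Hotz, T., Le, H. and Wood, A. T. A. (2024). Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds. *Probab. Theory Related Fields* 189.

Jiang, Y., Chang, X. and Hu, Q. (2026). Differentially private inference framework for Riemannian manifold data. arXiv:2605.14762.

Jiang, Y., Chang, X., Liu, Y., Ding, L., Kong, L. and Jiang, B. (2023). Gaussian differential privacy on Riemannian manifolds. *NeurIPS*.

Le, H. and Barden, D. (2014). On the measure of the cut locus of a Fréchet mean. *Bull. Lond. Math. Soc.* 46.

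Liu, Y., Sun, K., Jiang, B. and Kong, L. (2022). Identification, amplification and measurement: a bridge to Gaussian differential privacy. *NeurIPS*.

Muthukrishnan, S. and Nikolov, A. (2012). Optimal private halfspace counting via discrepancy. *STOC*.

Nakabayashi, Y. (2026). Gaussian fluctuations of the gradient of the Fréchet function and nonstandard asymptotics of sample Fréchet means. arXiv:2610.28301.

Reimherr, M., Bharath, K. and Soto, C. (2021). Differential privacy over Riemannian manifolds. *NeurIPS*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
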